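\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\Xv}{\bm{X}}
\newcommand{\Yv}{\bm{Y}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\pe}{\overline{p}_e}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Exact and Optimal Random-Coding Exponents\\ for Randomised List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

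\begin{abstract}
This paper concerns decoders that form a list from $L$ independent draws of a message, under constant-composition random coding at rate $R$ over a discrete memoryless channel. Miyamoto and Yang found the error exponent for fixed $L$, and a lower bound for $L=e^{n\lambda}$. We give the exact exponent in the latter regime, for every continuous mismatched metric and all but countably many $\lambda$. We then optimise over all sampling rules, and find that the critical list size is linear in the block-length $n$. If $L/n\to\ell<\infty$, the best exponent is $\inf_{k\in\N}\{\Er(R,k)+\ell\log(1+1/k)\}$, where $\Er(R,k)$ is the exponent of deterministic lists of size $k$. For superlinear $L$ with exponential growth rate $\lambda\ge0$, it is the sphere-packing exponent at $R-\lambda$, provided that exponent does not jump there. A single rule, independent of the channel, attains both. The matched metric gains nothing from any subexponential list unless the channel law factorises on its support. We also correct the exponent previously claimed for it with exponential lists.
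\end{abstract}

\section{Introduction}

A list decoder \cite{elias,wozencraft} returns up to $L$ messages and fails when the transmitted one is not among them. We are concerned with the random-coding error exponent of such decoders when $L=L_n$ is prescribed as a function of the block-length $n$.

For \emph{deterministic} list decoding, which keeps the $L$ most likely messages, this exponent is known. With a fixed list size $k$, it is a function $\Er(R,k)$ that increases with $k$ towards the sphere-packing exponent $\Esp(R)$ \cite{dyachkov,merhav2014}. With list size $e^{n\lambda}$, it is $\Esp(R-\lambda)$ \cite{merhav2014}, which meets the converse of \cite{sgb}.

A \emph{randomised} decoder draws its estimate with probability proportional to a decoding metric \cite{yassaee,scarlett,merhav2017}. Miyamoto and Yang \cite{my} introduced the list version, in which $L$ such draws are made independently. For fixed $L$, they obtained the exact exponent of a mismatched metric, and it never exceeds the ordinary random-coding exponent $\Er(R)$. For $L=e^{n\lambda}$, they obtained a lower bound that never exceeds $\Er(R-\lambda)$. This leaves open the true exponent for exponential lists, the behaviour between the two regimes, and whether independent draws can match deterministic lists below the critical rate.

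The present paper makes three contributions, all for constant-composition random coding over a discrete memoryless channel. First, we replace the lower bound of \cite{my} by the exact exponent, for every continuous metric and all but countably many $\lambda$ (Theorem~\ref{thm:mismatched}). Second, we find the best exponent over \emph{all} sampling rules and attain it with a rule that does not use the channel law (Theorem~\ref{thm:optimal}). Sublinear lists give $\Er(R)$. Superlinear lists give $\Esp(R-\lambda)$, with one boundary rate excluded. For $L\sim\ell n$ we obtain a formula that joins the two. The optimal rule is not of the proportional form used in \cite{my}, so we also give a universal metric of that form, which loses at most $\ell/10$ in the linear regime and nothing in the other two (Theorem~\ref{thm:metric}). Third, we show that the matched metric is optimal if the channel law factorises on its support, and otherwise gains nothing from any subexponential list (Corollary~\ref{cor:matched}). The same corollary shows that the matched-metric part of \cite[Cor.~4]{my} is incorrect.

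Two other lines of work are close to ours. The proof of Theorem~\ref{thm:mismatched} reduces the problem to the error event of Forney's decoder \cite{forney}. For additive metrics, the exponent of that event is due to Somekh-Baruch and Merhav \cite{sbm}; see \cite{wm} for negative thresholds and mismatch. We evaluate it for general metrics by the same type class enumeration method \cite{toolbox}. Independent draws have also been studied in guessing \cite{boztas,salamatian,mc}, where it is known that sampling from the true law can be suboptimal, and that tilted or universal laws recover the deterministic guessing exponents. Related results for decoders appear in \cite{mcy}, on the complexity of noise guessing, and in \cite{wg}, on the additive gap between sampled and optimal lists. To our knowledge, the linear regime and the two constructions of Section~\ref{sec:optimal} are new.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:growing} treats a given metric, and Section~\ref{sec:optimal} treats the optimal sampling rule.

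\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $[a]_+\coloneqq\max\{a,0\}$, $\N\coloneqq\{1,2,\dots\}$ and $\min\emptyset\coloneqq\infty$. The alphabets $\Xcal,\Ycal$ are finite. The joint type of $(\xv,\yv)\in\Xcal^n\times\Ycal^n$ is $\Ph_{\xv,\yv}$, and there are at most $T_n\coloneqq(n+1)^{|\Xcal||\Ycal|}$ joint types. For a distribution $P$ on $\Xcal\times\Ycal$, we write $I(P)$ for its mutual information.

\subsection{Problem Setup}

Fix a discrete memoryless channel $W$, a rate $R>0$ and an input distribution $Q$. Deleting unused letters, we take $Q$ to have full support. Let $Q_n$ be types with $\max_x|Q_n(x)-Q(x)|\le1/n$. The code consists of $M=\lceil e^{nR}\rceil$ independent codewords $\Xv_1,\dots,\Xv_M$, each uniform on the type class of $Q_n$. The message $\mathsf m$ is uniform and the channel output is $\Yv$.

A \emph{sampling rule} maps the code and the output to a distribution $(q_1,\dots,q_M)$ on the messages. The list consists of $L$ independent draws from it, so the average error probability is
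\begin{equation}
\pe(n,L)=\E\big[(1-q_{\mathsf m})^L\big].
\end{equation}
We write $\pe^{\,*}(n,L)$ for its minimum over all sampling rules. The rules of \cite{my} are those given by a \emph{decoding metric} $u_n\ge0$, through
\begin{equation}\label{eq:proportional}
q_m=\frac{u_n(\Xv_m,\Yv)}{\sum_{j=1}^Mu_n(\Xv_j,\Yv)}.
\end{equation}
When a rule treats the messages symmetrically, as all our explicit rules do, we take $\mathsf m=1$.

Let $\Scal\coloneqq\{(x,y):W(y|x)>0\}$, $P^\circ\coloneqq Q\times W$ and $D(P)\coloneqq D(P\|P_X\times W)$. Let $\Pi$ be the set of distributions $P$ supported in $\Scal$ with $P_X=Q$. This set is compact and convex, and $D$ and $I$ are continuous and convex on it. For a joint type $P$ with $P_X=Q_n$, and any $\yv$ of type $P_Y$, the method of types \cite[Ch.~2]{ck} gives
\begin{align}
T_n^{-1}e^{-nD(P)}&\le\Pbb\big(\Ph_{\Xv_1,\Yv}=P\mid\mathsf m=1\big)\le e^{-nD(P)},\label{eq:type1}\\
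T_n^{-1}e^{-nI(P)}&\le\Pbb\big(\Ph_{\Xv_2,\yv}=P\big)\le T_ne^{-nI(P)}.\label{eq:type2}
\end{align}

\subsection{Classical Error Exponents}

We omit $Q$ from the notation. For real $\kappa\ge1$, define
\begin{equation}
\Er(R,\kappa)\coloneqq\min_{P\in\Pi}\big\{D(P)+\kappa[I(P)-R]_+\big\},\qquad
\Esp(R)\coloneqq\min_{P\in\Pi:\,I(P)\le R}D(P),
\end{equation}
and $\Er(R)\coloneqq\Er(R,1)$. The function $\Esp$ is convex and non-increasing. It is finite exactly when $R\ge R_\infty\coloneqq\min_{P\in\Pi}I(P)$, and hence is continuous except at $R_\infty$. Above the critical rate $R_0$, it equals $\Er$ \cite[Cor.~10.4]{ck}.

Two published results will be used. Let $\overline\varepsilon_k(n)$ be the ensemble-average error probability of the best decoder that outputs at most $k$ messages. For each fixed $k\in\N$ \cite{dyachkov}, \cite[Sec.~3.2]{merhav2014},
\begin{equation}\label{eq:det}
\lim_{n\to\infty}-\tfrac1n\log\overline\varepsilon_k(n)=\Er(R,k).
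\end{equation}
Also, with $L=1$ and the matched metric $u_n(\xv,\yv)=W^n(\yv|\xv)$, the rule \eqref{eq:proportional} has exponent $\Er(R)$ \cite{scarlett}.

\section{Growing List Size}\label{sec:growing}

\subsection{Main Result and Discussion}

In this section $u_n(\xv,\yv)=e^{ng(\Ph_{\xv,\yv})}$. We call $g$ a \emph{continuous metric} if, for some set $\Scal_g\supseteq\Scal$, it is real-valued and continuous on the distributions supported in $\Scal_g$, and equals $-\infty$ elsewhere. This includes the \emph{additive} metrics $g(P)=\E_P[\log v(X,Y)]$, where $v\ge0$ is positive on $\Scal$. The matched metric is the case $v=W$.

Let $\Acal$ be the compact convex set of pairs $(P,\Pt)$ such that $P\in\Pi$, $\Pt$ is supported in $\Scal_g$, and $\Pt$ has the same two marginals as $P$. Define
\begin{align}
J(P,\Pt)&\coloneqq D(P)+[I(\Pt)-R]_+,\\
\Gamma(P,\Pt)&\coloneqq g(\Pt)-g(P)+[R-I(\Pt)]_+,\\
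E_g(t)&\coloneqq\min\big\{J(P,\Pt):(P,\Pt)\in\Acal,\ \Gamma(P,\Pt)\ge t\big\},\qquad t\in\mathbb R.\label{eq:Eg}
\end{align}
The function $E_g$ is non-decreasing. It is left-continuous, because any limit point of minimisers at $t_j\uparrow t$ is feasible at $t$. Its right limit at $t$ is denoted by $E_g(t^+)$.

\begin{theorem}[Mismatched metric]\label{thm:mismatched}
Let $g$ be a continuous metric. If $L_n\to\infty$ and $\frac1n\log L_n\to\lambda\in[0,\infty)$, then
\begin{equation}\label{eq:sandwich}
E_g(\lambda)\le\liminf_{n\to\infty}-\tfrac1n\log\pe(n,L_n)\le\limsup_{n\to\infty}-\tfrac1n\log\pe(n,L_n)\le E_g(\lambda^+).
\end{equation}
The exponent therefore exists and equals $E_g(\lambda)$ for all but countably many $\lambda$. If $g$ is additive, there are at most two exceptional values. For every $\lambda>0$, each end of \eqref{eq:sandwich} is the exponent of some such sequence $(L_n)$.
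\end{theorem}

By the last assertion, an exceptional $\lambda>0$ is one at which the growth rate of the list does not determine the exponent.

In our notation, the exponent of \cite[Thm.~1]{my} for fixed $L$ is $\min_\Acal\{J+L[-\Gamma]_+\}$, and the lower bound of \cite[Thm.~3]{my} is
\begin{equation}
E_2(\lambda)=\min_{(P,\Pt)\in\Acal}\Big\{D(P)+\big[[I(\Pt)-R]_++\lambda-\Gamma(P,\Pt)\big]_+\Big\}.
\end{equation}
Restricting to $\Gamma\ge\lambda$ shows that $E_2(\lambda)\le E_g(\lambda)$. Taking $\Pt=P$ shows that $E_2(\lambda)\le\Er(R-\lambda)$ for every metric. The true exponent can be larger, as we see by clipping the maximum mutual information (MMI) metric.

\begin{corollary}[Clipped MMI metric]\label{cor:clipped}
Let $g(P)=\min\{I(P),R\}$ and $\frac1n\log L_n\to\lambda\in(0,\infty)$, with $R-\lambda\ne R_\infty$. Then the exponent is $\Esp(R-\lambda)$.
\end{corollary}
\begin{IEEEproof}
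Here $\Gamma(P,\Pt)=[R-I(P)]_+$, so the constraint in \eqref{eq:Eg} at $t>0$ reads $I(P)\le R-t$. For such $P$, the choice $\Pt=P$ gives $J=D(P)$, which is the least possible value. Hence $E_g(t)=\Esp(R-t)$ for $t>0$, and this is continuous at $\lambda$.
\end{IEEEproof}

In particular, $E_2(\lambda)$ is strictly loose for this metric whenever $\Er(R-\lambda)<\Esp(R-\lambda)$.

The matched metric behaves differently. Call $W$ \emph{flat} if $W(y|x)=a(x)b(y)$ on $\Scal$, for some positive functions $a$ and $b$. Erasure channels are flat. A binary symmetric channel (BSC) with cross-over probability in $(0,1/2)$ is not.

\begin{corollary}[Matched metric]\label{cor:matched}
Let $g$ be the matched metric.
\begin{enumerate}
\item If $W$ is flat, then $\pe(n,L)=\pe^{\,*}(n,L)$ for all $n$ and $L$.
\item If $W$ is not flat and $\frac1n\log L_n\to0$, then the exponent is $\Er(R)$.
\item If $W$ is not flat, $\lambda>0$ and $R_\infty<R-\lambda<I(P^\circ)$, then $E_g(\lambda^+)<\Esp(R-\lambda)$.
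\end{enumerate}
\end{corollary}

The proof is in the Appendix. Part 2 extends the conclusion of \cite[Cor.~2]{my} from fixed to all subexponential list sizes, for channels that are not flat.

Part 3 contradicts the statement in \cite[Cor.~4]{my} that the matched metric attains $\Er(R-\lambda)$, since this equals $\Esp(R-\lambda)$ when $R-\lambda\ge R_0$. The proof there omits the divergence from the identity
\begin{equation}\label{eq:identity}
\E_P[\log W(Y|X)]=I(P)-D(P)-H(P_Y).
\end{equation}
The omission affects neither \cite[Thm.~3]{my} nor the MMI part of that corollary. For a numerical check, take the BSC with cross-over probability $0.1$, uniform $Q$, $R=I(P^\circ)\approx0.368$ and $R-\lambda=R_0\approx0.131$. Then $\Er(R-\lambda)\approx0.092$. Let $P$ have cross-over probability $0.21$, and let $\Pt=P^\circ$. This pair has $\Gamma=0.11\log9\approx0.242>\lambda$ and $J\approx0.053$, so the exponent is at most $0.053$.

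\subsection{Proof of Theorem~\ref{thm:mismatched}}

Let $Z_n\coloneqq\sum_{j=2}^Mu_n(\Xv_j,\Yv)/u_n(\Xv_1,\Yv)$. The denominator is almost surely positive, and
\begin{equation}\label{eq:Z}
\pe(n,L)=\E\Big[\Big(\frac{Z_n}{1+Z_n}\Big)^L\Big].
\end{equation}
We first find the tail of $Z_n$. For additive metrics, the exponent below is that of \cite{sbm} and \cite[Eqs.~(8)--(11), Rem.~5]{wm}, with threshold $-t$.

\begin{lemma}\label{lem:tail}
For every real $t$, all limit points of $-\frac1n\log\Pbb(Z_n\ge e^{nt})$ lie in $[E_g(t),E_g(t^+)]$.
\end{lemma}
\begin{IEEEproof}
Condition on a pair $(\Xv_1,\Yv)$ of joint type $P$. Let $\Pt$ range over the types supported in $\Scal_g$ that have the marginals of $P$, and let $N(\Pt)$ count the indices $j\ge2$ with $\Ph_{\Xv_j,\Yv}=\Pt$. Then
\[
Z_n=\sum_{\Pt}N(\Pt)\,e^{n(g(\Pt)-g(P))}.
\]
Each $N(\Pt)$ is binomial. By \eqref{eq:type2}, its mean $\mu$ lies within a factor $2T_n$ of $e^{n(R-I(\Pt))}$ for large $n$.

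\emph{Upper bound on the probability.} Fix $\epsilon>0$. If $Z_n\ge e^{nt}$, then some $\Pt$ satisfies
\[
N(\Pt)\ge a\coloneqq T_n^{-1}e^{n(t+g(P)-g(\Pt))}.
\]
When $\Gamma(P,\Pt)\ge t-\epsilon$, we bound the probability of this event by $\Pbb(N(\Pt)\ge1)\le2T_ne^{-n[I(\Pt)-R]_+}$. Otherwise, $a\ge T_n^{-1}e^{n\epsilon}e^{n[R-I(\Pt)]_+}$, so $a\ge4\mu$ for large $n$, uniformly in the types. Markov's inequality applied to $e^{N(\Pt)}$ then bounds the probability by $e^{-a+(e-1)\mu}\le e^{-a/2}$. Summing over types with \eqref{eq:type1},
\[
\Pbb(Z_n\ge e^{nt})\le2T_n^3e^{-nJ_n}+T_n\exp\big(-e^{n\epsilon}/(2T_n)\big),
\]
where $J_n$ is the least value of $J$ over the pairs of types with $\Gamma\ge t-\epsilon$. Every limit point of such pairs is feasible for $E_g(t-\epsilon)$, so $\liminf J_n\ge E_g(t-\epsilon)$. Now let $\epsilon\downarrow0$ and use left-continuity.

\emph{Lower bound on the probability.} Take $(P,\Pt)\in\Acal$ with $\Gamma(P,\Pt)>t$, and let $(P_n,\Pt_n)$ be the approximating types of Lemma~\ref{lem:round} in the Appendix. Condition on $\Ph_{\Xv_1,\Yv}=P_n$ and put $N=N(\Pt_n)$. Since $\E[N^2]\le\mu+\mu^2$, the Paley--Zygmund inequality gives
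\[
\Pbb(N\ge\mu/2)\ge\frac{\mu}{4(1+\mu)}=e^{-n([I(\Pt)-R]_++o(1))}.
\]
On this event the integer $N$ is at least $\max\{1,\mu/2\}$, so $Z_n\ge e^{n(\Gamma(P,\Pt)+o(1))}\ge e^{nt}$ for large $n$. By \eqref{eq:type1}, $\Pbb(Z_n\ge e^{nt})\ge e^{-n(J(P,\Pt)+o(1))}$. The infimum of $J$ over these pairs is $E_g(t^+)$.
\end{IEEEproof}

The map $z\mapsto(z/(1+z))^L$ is increasing, and is at least $1/e$ at $z=L$. So \eqref{eq:Z} gives, for $\epsilon>0$ and large $n$,
\begin{equation}\label{eq:reduce}
e^{-1}\Pbb\big(Z_n\ge e^{n(\lambda+\epsilon)}\big)\le\pe(n,L_n)\le\Pbb\big(Z_n\ge e^{n(\lambda-\epsilon)}\big)+\big(1+e^{-n(\lambda-\epsilon)}\big)^{-L_n}.
\end{equation}
If $\lambda=0$, the last term is at most $e^{-n\epsilon L_n}$. If $0<\epsilon<\lambda$, it is at most $\exp(-\frac12L_ne^{-n(\lambda-\epsilon)})$. In both cases it decays faster than any exponential. Applying Lemma~\ref{lem:tail} and letting $\epsilon\downarrow0$ proves \eqref{eq:sandwich}. Being monotone, $E_g$ has at most countably many discontinuities.

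Suppose that $g$ is additive. As in \cite{sbm}, we split the minimisation in two:
\begin{align*}
F_1(t)&\coloneqq\min_\Acal\big\{D(P):I(\Pt)\le R,\ g(\Pt)-g(P)+R-I(\Pt)\ge t\big\},\\
F_2(t)&\coloneqq\min_\Acal\big\{J(P,\Pt):g(\Pt)-g(P)\ge t\big\}.
\end{align*}
A pair is feasible in \eqref{eq:Eg} exactly when it is feasible in one of these, and the objectives agree. Thus $E_g=\min\{F_1,F_2\}$. Both are convex programmes, so $F_1$ and $F_2$ are convex and non-decreasing on $\mathbb R$. Each can be discontinuous only at the point where it becomes infinite, which leaves at most two exceptional values.

Finally, let $\lambda>0$, and choose positive continuity points $\lambda_j$ of $E_g$ with $\lambda_j\uparrow\lambda$. For each $j$, the list size $\lceil e^{n\lambda_j}\rceil$ has exponent $E_g(\lambda_j)$. If $j(n)\to\infty$ slowly enough, then $L_n=\lceil e^{n\lambda_{j(n)}}\rceil$ has exponent $\lim_jE_g(\lambda_j)=E_g(\lambda)$. Choosing $\lambda_j\downarrow\lambda$ instead gives $E_g(\lambda^+)$. \hfill$\blacksquare$

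\section{Optimal Sampling and Linear List Size}\label{sec:optimal}

\subsection{Main Result and Discussion}

We now let the sampling rule be arbitrary. Give each message the positive score
\begin{equation}\label{eq:score}
s_m\coloneqq\log\Big(1+T_n^{-2}e^{n(I(\Ph_{\Xv_m,\Yv})-R)}\Big),
\end{equation}
and let $S_m\coloneqq\sum_{j\ne m}s_j$ be the total score of its competitors. For real $L,s\ge0$, define
\begin{equation}
\phi_L(s)\coloneqq\inf_{k\in\N}\big\{ks+L\log(1+1/k)\big\}.
\end{equation}
Our rule is
\begin{equation}\label{eq:rule}
q_m\coloneqq w_m+\frac1M\Big(1-\sum_{j=1}^Mw_j\Big),\qquad
w_m\coloneqq1-\exp\Big(-\frac{[\phi_L(s_m)-S_m]_+}{L}\Big).
\end{equation}
Lemma~\ref{lem:budget} will show that $\sum_jw_j\le1$, so this is a distribution. It does not involve $W$.

\begin{theorem}[Optimal sampling rule]\label{thm:optimal}
Let $(L_n)$ be a sequence of positive integers.
\begin{enumerate}
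\item If $L_n/n\to\ell\in[0,\infty)$, then
\begin{equation}\label{eq:Estar}
\lim_{n\to\infty}-\tfrac1n\log\pe^{\,*}(n,L_n)=E^*(R,\ell)\coloneqq\inf_{k\in\N}\Big\{\Er(R,k)+\ell\log\Big(1+\frac1k\Big)\Big\}.
\end{equation}
\item If $L_n/n\to\infty$ and $\frac1n\log L_n\to\lambda\in[0,\infty)$, with $R-\lambda\ne R_\infty$, then the limit is $\Esp(R-\lambda)$.
\end{enumerate}
In both cases, the rule \eqref{eq:rule} attains this exponent.
\end{theorem}

The $k$th term of \eqref{eq:Estar} describes a tie. The quantity $\Er(R,k)$ is the exponential cost of $k$ competitors that look as likely as the transmitted codeword. Draws spread evenly over these $k+1$ messages then miss it with probability $(1+1/k)^{-L}$. The theorem says that no other configuration is worse.

Almost the same performance is possible with the proportional rule \eqref{eq:proportional}. Let
\begin{equation}\label{eq:h}
h_L(s)\coloneqq\begin{cases}s,&0\le s\le L/2,\\[2pt] \frac L2\,e^{2s/L-1},&s>L/2,\end{cases}
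\qquad u_n(\Xv_m,\Yv)\coloneqq h_L(s_m).
\end{equation}
This metric depends on the sequences only through their empirical mutual information. It is not of the form $e^{ng}$ with a fixed $g$.

\begin{theorem}[Universal metric]\label{thm:metric}
Use the metric \eqref{eq:h} in \eqref{eq:proportional}. In case 1 of Theorem~\ref{thm:optimal},
\begin{equation}\label{eq:Eu}
\liminf_{n\to\infty}-\tfrac1n\log\pe(n,L_n)\ge E_u(R,\ell)\coloneqq\inf_{\kappa\in[1,\infty)}\Big\{\Er(R,\kappa)+\ell\log\Big(1+\frac1\kappa\Big)\Big\},
\end{equation}
and $E_u(R,\ell)\ge E^*(R,\ell)-\ell/10$. In case 2, the exponent is $\Esp(R-\lambda)$.
\end{theorem}

\begin{corollary}[Critical list size]\label{cor:critical}
Suppose that $R>R_\infty$ and $\Er(R)<\Esp(R)$. Put
\[
d\coloneqq\Er(R,2)-\Er(R),\qquad
\ell_c\coloneqq\max_{k\in\N}\frac{\Esp(R)-\Er(R,k)}{\log(1+1/k)}.
\]
Then $d>0$ and $\ell_c<\infty$, and the following hold.
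\begin{enumerate}
\item For $0\le\ell\le d$, $E^*(R,\ell)=E_u(R,\ell)=\Er(R)+\ell\log2$.
\item $E^*(R,\ell)=\Esp(R)$ if and only if $\ell\ge\ell_c$.
\item $E_u(R,\ell)=\Esp(R)$ for all sufficiently large $\ell$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $-\rho\le0$ be a subgradient of $\Esp$ at $R$. Every $P\in\Pi$ satisfies
\[
D(P)\ge\Esp(I(P))\ge\Esp(R)-\rho[I(P)-R]_+.
\]
Hence $\Er(R,\kappa)=\Esp(R)$ for $\kappa\ge\max\{1,\rho\}$. In particular, $\rho>1$ and $\ell_c<\infty$. As a minimum of non-decreasing affine functions, $\kappa\mapsto\Er(R,\kappa)$ is concave and non-decreasing. It is not constant, so $d>0$.

Concavity and monotonicity give $\Er(R,\kappa)-\Er(R)\ge d\min\{\kappa-1,1\}$, whereas $\log2-\log(1+1/\kappa)\le\min\{\kappa-1,1\}$. For $\ell\le d$, both infima are therefore attained at $1$, which proves part 1. Letting $k\to\infty$ shows that $E_u\le E^*\le\Esp(R)$. Part 2 now follows from the definition of $\ell_c$, and part 3 holds once $\ell\log(1+1/\rho)\ge\Esp(R)-\Er(R)$.
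\end{IEEEproof}

At these rates, then, no rule improves on $\Er(R)$ with $o(n)$ draws. Any positive fraction of $n$ draws improves on it, and a finite multiple of $n$ reaches the sphere-packing bound. As an example, take the BSC with cross-over probability $0.1$, uniform $Q$, and $R=\log2-H(0.4,0.6)\approx0.020$. Then $\Er(R)\approx0.203$, $\Esp(R)\approx0.311$ and $\ell_c\approx0.156$. The rule \eqref{eq:rule} attains $\Esp(R)$ with $\lceil n/6\rceil$ draws, while the matched metric remains at $\Er(R)$ with any subexponential number.

The sphere-packing converse holds for every code of composition $Q_n$ and every list decoder. So in case 2 of Theorem~\ref{thm:optimal}, and for $\ell\ge\ell_c$ in Corollary~\ref{cor:critical}, the exponent is optimal beyond the random ensemble. For smaller $\ell$ we claim optimality only for the ensemble. When $E_u<E^*$, we do not determine whether some other metric attains $E^*$.

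\subsection{Proof of Theorems~\ref{thm:optimal} and~\ref{thm:metric}}

\emph{Converse, case 1.} Fix $k\in\N$ and any sampling rule. At most $k$ messages have $q_m>1/(k+1)$, and they form the output of a list decoder of size at most $k$. If the transmitted message is not among them, all $L$ draws miss it with probability at least $(k/(k+1))^L$. Thus
\begin{equation}
\pe^{\,*}(n,L)\ge(1+1/k)^{-L}\,\overline\varepsilon_k(n).
\end{equation}
By \eqref{eq:det}, $\limsup-\frac1n\log\pe^{\,*}(n,L_n)\le\Er(R,k)+\ell\log(1+1/k)$ for every $k$.

\emph{Converse, case 2.} This is the classical counting argument \cite{sgb,ck}, and it uses only $\frac1n\log L_n\to\lambda$. There is nothing to prove if $R-\lambda<R_\infty$. Otherwise, take $P\in\Pi$ with $I(P)<R-\lambda$, and types $P_n\to P$ as in Lemma~\ref{lem:round}. Fix the code and the internal randomness of the decoder.

Given that the transmitted codeword and the output have joint type $P_n$, the pair $(\mathsf m,\Yv)$ is uniform on a set of size at least $MT_n^{-1}e^{nH_{P_n}(Y|X)}$. At most $L_ne^{nH_{P_n}(Y)}$ of these pairs are decoded correctly. The conditional probability of success is therefore at most $L_nT_ne^{nI(P_n)}/M$, which tends to zero. By \eqref{eq:type1}, the exponent is at most $D(P)$. Optimising over $P$, and using the continuity of $\Esp$ at $R-\lambda$, gives the bound $\Esp(R-\lambda)$.

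\emph{Achievability.} We show that, for every code and output, each rule misses message $m$ with probability at most $e^{S_m}$ times a function of $s_m$ alone. The factor $e^{S_m}$ will have bounded mean.

\begin{lemma}\label{lem:budget}
For any non-negative scores, the weights in \eqref{eq:rule} satisfy $\sum_mw_m\le1$. Consequently, the rule \eqref{eq:rule} satisfies
\[
(1-q_m)^L\le e^{S_m-\phi_L(s_m)}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Kcal\coloneqq\{m:w_m>0\}$. The first claim is clear if $|\Kcal|\le1$. Suppose that $|\Kcal|=k+1$ with $k\ge1$, and put $\sigma\coloneqq\sum_{j\in\Kcal}s_j$. For $m\in\Kcal$ we have $S_m\ge\sigma-s_m$. Using this particular $k$ in the definition of $\phi_L$,
\[
\phi_L(s_m)-S_m\le(k+1)s_m-\sigma+L\log(1+1/k).
\]
With $e^x\ge1+x$, it follows that
\[
1-w_m\ge\frac{k}{k+1}\exp\Big(\frac{\sigma-(k+1)s_m}{L}\Big)\ge\frac{k}{k+1}\Big(1+\frac{\sigma-(k+1)s_m}{L}\Big).
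\]
The numbers $\sigma-(k+1)s_m$ sum to zero over $\Kcal$. Hence $\sum_{m\in\Kcal}(1-w_m)\ge k$, that is, $\sum_mw_m\le1$. Therefore $q_m\ge w_m$, and $(1-w_m)^L=e^{-[\phi_L(s_m)-S_m]_+}$ gives the second claim.
\end{IEEEproof}

For the metric \eqref{eq:h}, the role of $\phi_L$ is played by
\[
\psi_L(s)\coloneqq\inf_{\kappa\in[1,\infty)}\{\kappa s+L\log(1+1/\kappa)\}\le\phi_L(s).
\]

\begin{lemma}\label{lem:metric}
For any positive scores, the rule $q_m=h_L(s_m)/\sum_jh_L(s_j)$ satisfies $(1-q_m)^L\le e^{S_m-\psi_L(s_m)}$.
\end{lemma}
\begin{IEEEproof}
Write $h=h_L$ and $s=s_m$. Since $h$ is convex and $h(0)=0$, we have $\sum_{j\ne m}h(s_j)\le h(S_m)$. Thus $(1-q_m)^L\le e^{S_m-G(S_m)}$, where
\[
G(S)\coloneqq S+L\log\Big(1+\frac{h(s)}{h(S)}\Big),\qquad S>0.
\]
The function $h$ is continuously differentiable, with $h'(S)/h(S)=\max\{1/S,2/L\}$. Hence
\[
G'(S)=1-\max\Big\{\frac LS,2\Big\}\,\frac{h(s)}{h(s)+h(S)}.
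\]
This is increasing in $S$, so any zero of $G'$ minimises $G$.

If $s\ge L/2$, put $\kappa=1$. If $s<L/2$, let $\kappa>1$ solve $\kappa(\kappa+1)=L/s$, so that $\kappa s=L/(\kappa+1)<L/2$. In both cases $h(s)/h(\kappa s)=1/\kappa$ and $\max\{L/(\kappa s),2\}=\kappa+1$, whence $G'(\kappa s)=0$. Therefore $\min G=\kappa s+L\log(1+1/\kappa)\ge\psi_L(s)$.
\end{IEEEproof}

Let $\chi$ stand for $\phi$ under the rule \eqref{eq:rule}, and for $\psi$ under the metric \eqref{eq:h}. Summing \eqref{eq:type2} over types gives $\E[e^{nI(\Ph_{\Xv_2,\yv})}]\le T_n^2$ for every $\yv$. Given $(\Xv_1,\Yv)$, the other codewords are independent, so \eqref{eq:score} yields
\[
\E\big[e^{S_1}\mid\Xv_1,\Yv\big]\le\big(1+e^{-nR}\big)^{M-1}\le e.
\]
Together with the two lemmas, this gives the non-asymptotic bound
\begin{equation}\label{eq:oneshot}
\pe(n,L)\le e\cdot\E\big[e^{-\chi_L(s_1)}\big].
\end{equation}

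It remains to evaluate its exponent. Let $s^{(n)}(P)$ be the score of a codeword whose joint type with the output is $P$. By \eqref{eq:type1} and \eqref{eq:oneshot},
\begin{equation}\label{eq:mintypes}
-\tfrac1n\log\pe(n,L_n)\ge\min_P\Big\{D(P)+\tfrac1n\chi_{L_n}\big(s^{(n)}(P)\big)\Big\}-o(1),
\end{equation}
where $P$ ranges over the types supported in $\Scal$ with $P_X=Q_n$. Pass to a subsequence along which the minimum tends to its limit inferior and the minimisers $P_n$ converge to some $P\in\Pi$. Write $\tau_n\coloneqq s^{(n)}(P_n)$. Then $D(P_n)\to D(P)$ and $\tau_n/n\to b\coloneqq[I(P)-R]_+$.

\emph{Case 1.} For any $0<\theta<1$, eventually $L_n\ge\theta\ell n$ and $\tau_n\ge\theta bn$. Since $\chi_L(s)$ is non-decreasing in each argument and homogeneous of degree one in $(L,s)$, we get $\frac1n\chi_{L_n}(\tau_n)\ge\theta\chi_\ell(b)$. The limit inferior in \eqref{eq:mintypes} is thus at least $D(P)+\chi_\ell(b)$. As $D(P)+\kappa b\ge\Er(R,\kappa)$ for all $\kappa\ge1$, this is at least $E^*(R,\ell)$ when $\chi=\phi$, and at least $E_u(R,\ell)$ when $\chi=\psi$.

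\emph{Case 2.} If $I(P)\le R-\lambda$, then $D(P)\ge\Esp(R-\lambda)$, and we are done since $\chi\ge0$. Suppose that $I(P)>R-\lambda$. From $\log(1+1/\kappa)\ge1/(1+\kappa)$,
\[
\chi_L(s)\ge\inf_{\kappa\ge1}\Big\{(1+\kappa)s+\frac{L}{1+\kappa}\Big\}-s\ge2\sqrt{Ls}-s.
\]
If $\lambda=0$, then $b>0$, and $L_n/n\to\infty$ gives $L_n\tau_n/n^2\to\infty$. If $\lambda>0$, the inequality $\log(1+v)\ge\frac12\min\{1,v\}$ gives
\[
L_n\tau_n\ge e^{n(\min\{\lambda,\,I(P)-R+\lambda\}+o(1))},
\]
so again $L_n\tau_n/n^2\to\infty$. Since $\tau_n=O(n)$, it follows that $\frac1n\chi_{L_n}(\tau_n)\to\infty$. The limit inferior in \eqref{eq:mintypes} is therefore always at least $\Esp(R-\lambda)$.

\emph{Comparison of $E_u$ and $E^*$.} On each interval $[k,k+1]$, the concave function $\Er(R,\cdot)$ lies above its chord. The function $\log(1+1/\kappa)$ has second derivative at most $3/4$ for $\kappa\ge1$, so it lies at most $3/32$ below its chord. Hence $E_u\ge E^*-3\ell/32\ge E^*-\ell/10$. \hfill$\blacksquare$

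\appendix

\subsection{Approximation by Types}

\begin{lemma}\label{lem:round}
Every $P\in\Pi$ is a limit of $n$-types $P_n$ that are supported in $\Scal$ and have input marginal $Q_n$. If $(P,\Pt)\in\Acal$, there are also, for large $n$, $n$-types $\Pt_n\to\Pt$ that are supported in $\Scal_g$ and have the same marginals as $P_n$.
\end{lemma}
\begin{IEEEproof}
For each $x$, round the numbers $nQ_n(x)P(y|x)$ up or down to integers with sum $nQ_n(x)$. This defines $P_n=P+O(1/n)$, which vanishes wherever $P$ does.

The matrix $\Delta\coloneqq\Pt-P$ has zero row and column sums. By the integrality of network flows, the entries of $(n-\sqrt n)\Delta$ can be rounded up or down to give an integer matrix $K_n$ with zero row and column sums. Put $\Pt_n\coloneqq P_n+K_n/n$. It has the marginals of $P_n$, vanishes outside $\Scal_g$, and tends to $\Pt$. Where $\Delta\ge0$, we have $K_n\ge0$, so $\Pt_n\ge0$. Where $\Delta<0$, we have $P>0$ and
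\[
\Pt_n=(1-n^{-1/2})\Pt+n^{-1/2}P+O(1/n),
\]
which is positive for large $n$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:matched}}

\emph{Part 1.} All codewords have the same composition. For a flat channel, those with positive likelihood therefore have equal likelihood. The posterior is uniform on a set $\Kcal$ of messages, and the matched rule samples from it. By convexity, this choice minimises $\sum_{m\in\Kcal}(1-q_m)^L$.

For the other parts, $W$ is not flat. Viewed as a vector indexed by $\Scal$, $\log W$ then lies outside the subspace of functions $\alpha(x)+\beta(y)$. So there is a matrix $\Delta$ supported in $\Scal$, with zero row and column sums, such that
\[
c\coloneqq\sum_{(x,y)\in\Scal}\Delta(x,y)\log W(y|x)>0.
\]

\emph{Part 2.} Let $P^*$ attain $\Er(R)$, and put $P\coloneqq(1-\eta)P^*+\eta P^\circ$ with $0<\eta<1$. This is positive on $\Scal$, so $(P,P+t\Delta)\in\Acal$ for small $t>0$, and this pair has $\Gamma\ge tc>0$. Letting $t\downarrow0$ and then $\eta\downarrow0$ gives $E_g(0^+)\le\Er(R)$. Now
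\[
\pe(n,\max\{L_n,n\})\le\pe(n,L_n)\le\pe(n,1).
\]
By Theorem~\ref{thm:mismatched}, the left side has exponent at most $\Er(R)$. The right side has exponent $\Er(R)$ \cite{scarlett}.

\emph{Part 3.} Put $r\coloneqq R-\lambda$, and let $P^*$ attain $\Esp(r)$, which is positive and finite. Let $-\rho$ be a subgradient of $\Esp$ at $r$. Then $\rho>0$, because $\Esp(I(P^\circ))=0$. Every $P\in\Pi$ satisfies
\[
D(P)+\rho I(P)\ge\Esp(I(P))+\rho I(P)\ge\Esp(r)+\rho r\ge D(P^*)+\rho I(P^*).
\]
So $P^*$ minimises $D+\rho I$ on $\Pi$.

It follows that $P^*$ is positive on $\Scal$. Otherwise, $D((1-\eta)P^*+\eta P^\circ)$ would have derivative $-\infty$ at $\eta=0$, whereas by convexity $I$ increases by at most $\eta I(P^\circ)$ along this segment. This would contradict minimality.

Consequently, $D$ and $I$ are differentiable along $P^*+t\Delta$ at $t=0$. Their derivatives satisfy $D'+\rho I'=0$ by minimality, and $I'-D'=c$ by \eqref{eq:identity}. Hence $D'=-\rho c/(1+\rho)<0$. For small $t>0$, the distribution $\Pt\coloneqq P^*+t\Delta$ thus has $D(\Pt)<D(P^*)$. It also has $I(\Pt)<R$, since $I(P^*)\le r<R$. Using \eqref{eq:identity} again,
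\[
\Gamma(P^*,\Pt)=R-I(P^*)+D(P^*)-D(\Pt)>\lambda.
\]
For small $\eta>0$, the pair $(1-\eta)(P^*,\Pt)+\eta(P^\circ,P^\circ)\in\Acal$ still has $\Gamma>\lambda$, and its second component still has mutual information below $R$. By the convexity of $D$, its value of $J$ is at most $(1-\eta)\Esp(r)$. Therefore $E_g(\lambda^+)<\Esp(r)$. \hfill$\blacksquare$

\end{document}
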